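# ON THE COST OF FINDING A GRID LOCAL MINIMIZER

Claude

*Autonomous unpublished manuscript*

**Abstract.** A grid-based method in the sense of Coope and Price may change its grid only after finding a grid local minimizer. We ask how many evaluations this takes after the mesh is halved, for a strongly convex function of $n$ variables with Lipschitz gradient. The answer depends sharply on the integer relations within the positive basis. For the basis $\{v_1,\dots,v_n,-(qv_1+v_2+\dots+v_n)\}$ with $1\le q\le n$, every randomized algorithm needs $2^{\Omega(n)}$ evaluations on some function whose condition number, in grid coordinates, is at most $25q$. For $q\ge n+1$, ordinary polling with simple decrease has cost polynomial in $q$ and the condition number. More generally, consider $n+1$ vectors whose relation has integer weights of polynomial size. The cost is polynomial if, for some $k\le n$, the $k$ largest weights exceed the fraction $1-2^{-k}$ of the total, or if the last vector is an integer multiple of a shorter grid vector. In the remaining cases the cost is $\exp(\Omega(n/\log^2 n))$ at a polynomial condition number, provided that the weights clear the threshold by an additive margin of two or that a fixed fraction of them equal one.

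**Key words.** Grid-based optimization, derivative free optimization, positive bases, simple decrease, query complexity, local search.

**AMS subject classifications.** 90C56, 90C60, 65K05

## 1. Introduction

The surveys [9], [14] describe two main ways of making a direct search method converge. One insists on a sufficient decrease at each step. The other accepts any decrease and keeps the iterates on a grid. For the first kind there are evaluation bounds which are polynomial in the dimension [6], [15], [17]. For the second kind, the error at a point where all poll steps fail is controlled by the mesh size [8]. However, the standard proof that such a point is reached counts the grid points in a level set, and this count is exponential in the dimension.

The frameworks of Coope and Price [5] isolate this task. Their inner loop searches one grid until it finds a *grid local minimizer*, and the next grid may then be translated, rotated and sheared. These operations preserve the integer relations between the members of the positive basis, which define its *structural equivalence* class. In [5] the classes serve a compactness argument, and the authors expect one or two of them to suffice in practice, such as those of

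$$\{v_1,\dots,v_n,-(v_1+\dots+v_n)\}\qquad\text{and}\qquad\{\pm v_1,\dots,\pm v_n\}.\tag{1.1}$$

This paper asks whether the structural class affects the cost of the inner loop. For smooth strongly convex functions it can decide whether that cost is polynomial or exponential, and both classes in (1.1) are on the exponential side. The simplest example of the transition is the family

$$\mathcal V_+(q)=\{v_1,\dots,v_n,\,-(qv_1+v_2+\dots+v_n)\},\qquad q=1,2,\dots.\tag{1.2}$$

For $q\le n$, every algorithm needs $2^{\Omega(n)}$ evaluations in the worst case, at condition number $25q$ in grid coordinates (Theorem 5.3). Models, randomization and even gradients do not change this. For $q\ge n+1$, ordinary polling has cost polynomial in $q$ and the condition number $\kappa$ (Theorem 4.1). A suitably shaped basis with $q=2n$ needs $O(n^2\kappa^2)$ moves per halving of the mesh, whatever the polling order (Corollary 4.2).

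The same transition occurs for general bases with $n+1$ members. There it is governed by a comparison of the normalized weights of the relation with the sequence $\frac12,\frac14,\frac18,\dots$ (Theorems 4.3 and 5.6). For weights of polynomial size this settles all cases outside a band of width two beside the threshold. Inside the band, further arithmetic properties of the weights can matter. The bases $\{v_i,-a_iv_i\}$ with $2n$ members are also treated.

The closest lower bounds concern local search for arbitrary functions on the Boolean cube [2], [1], [18], and global minimization of convex and related functions over the integers [3], [4]. The bound for the second basis in (1.1) follows quickly from [18]. A basis with $n+1$ members needs a different construction, because its steps cannot be reversed and a long bounded walk must use them in prescribed proportions. We borrow from [2], [1], [18] the idea of a hidden random path, and from [18] the idea of a clock along it. On the positive side, strongly convex functions can be minimized in polynomial time from comparisons when no grid is imposed [12]. The upper bounds here concern exact grid local minimizers, found within the rules of [5].

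Section 2 defines the problem and Section 3 describes two ways of searching a grid. Upper and lower bounds are proved in Sections 4 and 5, and the last section records what remains open.

## 2. Grid local minimizers and structural classes

Let $n\ge2$. A basis $v_1,\dots,v_n$ of $\mathbb R^n$, an origin $x_o$ and a mesh size $h>0$ define the grid of points $x_o+h\sum_i\eta_iv_i$ with $\eta\in\mathbb Z^n$. An *ordered positive basis* $\mathcal V_+$ consists of $v_1,\dots,v_n$ followed by integer combinations of them, and is minimal among sets whose nonnegative combinations fill $\mathbb R^n$. Two such bases are structurally equivalent if their integer coefficients agree. A grid point $x$ is a grid local minimizer if $f(x+hv)\ge f(x)$ for all $v\in\mathcal V_+$.

Let $\mathcal F_\kappa$ be the class of functions on $\mathbb R^n$ which are $\mu$-strongly convex and have an $L$-Lipschitz gradient, for some $0<\mu\le L\le\kappa\mu$. Write $x^*$ for the minimizer and $f^*$ for the minimum. Unmarked norms are Euclidean. We use the standard facts

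$$f((1-t)x+tx')\le(1-t)f(x)+tf(x')-\tfrac\mu2t(1-t)\|x-x'\|^2\quad(0\le t\le1),\tag{2.1}$$

$$\tfrac\mu2\|x-x^*\|^2\le f(x)-f^*\le\tfrac1{2\mu}\|\nabla f(x)\|^2,\tag{2.2}$$

$$f(x+2hv)\ge f(x)\quad\Longrightarrow\quad v^T\nabla f(x)\ge-Lh\|v\|^2.\tag{2.3}$$

Unless stated otherwise we work in the *grid coordinates* $\eta$. Then the grid is $\mathbb Z^n$, $h=1$, and $v_i=e_i$ for $i\le n$, so only the structural class remains. This change of variables alters condition numbers by at most the squared condition number of the matrix $(v_1\cdots v_n)$.

**DEFINITION 2.1.** *In the halving problem, $f\in\mathcal F_\kappa$ is unknown and the origin is a grid local minimizer for mesh size $2$. The task is to find a grid local minimizer $x\in\mathbb Z^n$ for mesh size $1$ with $f(x)\le f(0)$. The cost $Q(\mathcal V_+,\kappa)$ is the least number of evaluations within which some randomized algorithm solves every instance with probability at least $2/3$.*

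Evaluations may be made anywhere in $\mathbb R^n$. Our lower bounds remain valid if each evaluation also returns the gradient. Our upper bounds use only deterministic comparisons of values at grid points.

An ordered positive basis with $n+1$ members is called *minimal*. It satisfies

$$\sum_{i=1}^{n+1}\lambda_iv_i=0,\qquad\lambda_1\ge\dots\ge\lambda_n\ge\lambda_{n+1}=1,\tag{2.4}$$

for integer *weights* $\lambda_i$, after the first $n$ members have been relabelled. Put $\lambda(S)=\sum_{i\in S}\lambda_i$, $\Lambda=\sum_i\lambda_i$ and $T_k=\sum_{i>k}\lambda_i$. Note that $\Lambda\ge n+1$. An integer vector is *primitive* if its entries have greatest common divisor one.

**DEFINITION 2.2.** *The margin of a minimal ordered positive basis is*

$$\delta=\min\{T_k-2^{-k}\Lambda:\ 1\le k\le\min(n,\log_2\Lambda)\}.$$

Thus $\delta<0$ exactly when, for some $k\le n$, the $k$ largest weights exceed the fraction $1-2^{-k}$ of the total.

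At the other extreme we consider

$$\{e_1,\dots,e_n,-a_1e_1,\dots,-a_ne_n\},\qquad a_i\in\{1,2,\dots\}.\tag{2.5}$$

**LEMMA 2.3.** *In the halving problem $f(0)-f^*\le\mu R^2/2$, where $R=\kappa\Lambda^2$ for (2.4) and $R=\kappa\|a\|$ for (2.5). Every $x$ with $f(x)\le f(0)$ lies within $R$ of $x^*$.*

*Proof.* Let $g=\nabla f(0)$. By (2.3), $g_i+L\ge0$ for each $i$. For (2.4) it also gives $\sum_{i\le n}\lambda_ig_i\le L(\Lambda-1)^2$, whence

$$\|g\|\le nL+\sum_{i\le n}\lambda_i(g_i+L)\le L\Lambda^2.$$

For (2.5) it gives $|g_i|\le La_i$. Now apply (2.2). $\square$

## 3. Searching a grid

Step 2 of Framework A in [5] visits the members $v$ of $\mathcal V_+$ cyclically. At each visit it evaluates $f$ at finitely many grid points, among them $x+hv$, and moves to the lowest if that improves on $x$. It stops after a full cycle of failures. Step 3 may then lower $f$ by any finite process before the next grid is chosen.

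Call a move from $x$ to $x+\alpha hv$, with $v\in\mathcal V_+$ and $\alpha$ a positive integer, a *ray move* if

$$f(x+\alpha hv)<f(x)\qquad\text{and}\qquad f(x+\alpha hv)\le f(x+hv).$$

Framework A makes only ray moves when each search stays on its ray. So does Framework B of [5] when its optional extra grid points are omitted. *Ordinary polling* is the case of Framework A in which only $x+hv$ is tried.

Our second method adds an occasional trial point. It rests on the parity argument familiar from lattice convexity (see, for example, [7]): two integer points which agree modulo 2 have an integer midpoint.

**ALGORITHM M**

Set $x=0$ and start the list $\mathcal L=(x)$.

**while** cyclic polling finds $v\in\mathcal V_+$ with $f(x+v)<f(x)$ **do**

1. If $v$ is not primitive, let $z=x+v/d$, where $d\ge2$ divides all entries of $v$. Otherwise, if $x+v\equiv x'\pmod 2$ for some $x'\in\mathcal L$, let $z=(x'+x+v)/2$.
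2. If step 1 defined a point $z$, replace $x$ by the lower of $x+v$ and $z$, and restart the list as $\mathcal L=(x)$. If not, replace $x$ by $x+v$ and append it to $\mathcal L$.

**end**

This is an instance of step 2 of Framework A, and it needs no knowledge of $\mu$ or $L$. The contents of the list just before a restart, or at termination, will be called a *stage*. A stage is a walk whose steps are primitive members of $\mathcal V_+$ and whose points are pairwise incongruent modulo 2.

## 4. Upper bounds

If one weight exceeds all the others together, a long bounded walk must often repeat the corresponding step. Strong convexity turns each repetition into a definite decrease. The first theorem holds in any coordinates.

**THEOREM 4.1.** *Let $\mathcal V_+$ be minimal with $\theta=T_1/\lambda_1<1$. Define $\ell\in\mathbb R^n$ by $\ell^Tv_1=-\theta$ and $\ell^Tv_i=1$ for $2\le i\le n$. Let $f$ be $\mu$-strongly convex, with $f(x_0)-f^*\le\mu h^2R^2/2$. Then the length of any sequence of ray moves from $x_0$ with mesh size $h$ is at most*

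$$\frac3{1-\theta}\left(1+2R\|\ell\|+\frac{R^2}{\|v_1\|^2}\right).$$

*In particular, for $q\ge n+1$, ordinary polling solves the halving problem for $\mathcal V_+(q)$ in $O(n^2q^4\kappa^2)$ evaluations.*

*Proof.* Let $N_1$ be the sum of the multipliers $\alpha$ of the moves along $v_1$, and $N_2$ the sum for the other moves. By (2.4), $\ell^Tv_{n+1}=1$ as well. All iterates lie within $hR$ of $x^*$, so applying $\ell$ to the total displacement gives

$$N_2-\theta N_1\le2R\|\ell\|.\tag{4.1}$$

Consider a maximal run of consecutive moves along $v_1$, starting at $x$, whose multipliers sum to $b\ge2$. Put $\phi(t)=f(x+thv_1)$ and $c=\mu h^2\|v_1\|^2$. The definition of a ray move and (2.1) give

$$\phi(b)\le\phi(1)\le(1-1/b)\phi(0)+\phi(b)/b-c(b-1)/2.$$

Hence $\phi(0)-\phi(b)\ge cb/2$, and such runs contribute at most $R^2/\|v_1\|^2$ to $N_1$. There are at most $N_2+1$ other runs along $v_1$, each contributing one. With (4.1),

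$$(1-\theta)N_1\le1+2R\|\ell\|+R^2/\|v_1\|^2.$$

The number of moves is at most $N_1+N_2\le2N_1+2R\|\ell\|$, which proves the bound.

For $\mathcal V_+(q)$ in grid coordinates, $1/(1-\theta)\le n+1$ and $\|\ell\|\le\sqrt n$. Lemma 2.3 allows $R=4\kappa q^2$. Each move, and the final unsuccessful cycle, costs at most $n+1$ evaluations. $\square$

The freedom to shear the grid improves the exponents. Let $e$ be a unit vector, and let $w_1,\dots,w_n$ be unit vectors forming a regular simplex centred at the origin of $e^\perp$. Then

$$\{e,\ w_1-2e,\ \dots,\ w_n-2e\}\tag{4.2}$$

is structurally equivalent to $\mathcal V_+(2n)$.

**COROLLARY 4.2.** *Let $f\in\mathcal F_\kappa$ in the original coordinates. Suppose an algorithm conforming to Framework A makes only ray moves in step 2, halves the mesh size between grids, and uses an orthogonal image of (4.2) on each grid. Then step 2 makes at most $320n^2\kappa^2$ moves on each grid after the first. The grid local minimizer found with mesh size $h$ satisfies $f-f^*\le7n^2\kappa Lh^2$.*

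*Proof.* Write the gradient at a grid local minimizer for mesh size $2h$ as $Lhg$. By (2.3), $g^Te\ge-1$ and $g^Tw_j-2g^Te\ge-5$ for all $j$. Averaging over $j$ gives $g^Te\le5/2$. Also $g^Tw_j\ge-7$, so the component of $g$ in $e^\perp$ lies in the simplex with vertices $7(n-1)w_j$. Thus $\|g\|\le7n$, and (2.2) gives the error bound.

Step 3 does not increase $f$. On the next grid, Theorem 4.1 therefore applies with $R=7n\kappa$, $\theta=\|\ell\|=1/2$ and $\|v_1\|=1$. Finally, $6(1+7n\kappa+49n^2\kappa^2)\le320n^2\kappa^2$. $\square$

Algorithm M covers many more classes.

**THEOREM 4.3.** *Algorithm M solves the halving problem within the following numbers of evaluations:*

- (a) *$O(n^{3/2}\Lambda^8\kappa^3)$, if $\mathcal V_+$ is minimal and either $\delta<0$ or $v_{n+1}$ is not primitive;*
- (b) *$O(2^sn^{3/2}\|a\|^3\kappa^3)$ for the basis (2.5), where $s$ is the number of indices with $a_i=1$.*

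*Proof.* In both cases of step 1, the point $z$ is the first of the points dividing a segment into $d\ge2$ equal nonzero integer steps. Neither end of the segment is higher than the first point $x_0$ of the current stage. By (2.1), $f(z)\le f(x_0)-\mu/2$. Lemma 2.3 now shows that there are at most $R^2+1$ stages. If no stage has more than $t^*$ steps, the number of evaluations is at most

$$1+(|\mathcal V_+|+1)(R^2+1)(t^*+1).\tag{4.3}$$

Fix a stage with $t$ steps and displacement $\Delta$, so that $\|\Delta\|_1\le D:=2R\sqrt n$. Choose $k$ coordinate axes, and suppose all but $t'$ steps are along them. The exceptional steps cut the stage into $t'+1$ pieces, each of which meets at most $2^k$ classes modulo 2. Therefore

$$t+1\le2^k(t'+1).\tag{4.4}$$

(a) Let $c_i$ count the steps $v_i$, and put $\tau=c_{n+1}$. Then $c_i=\tau\lambda_i+\Delta_i$ for $i\le n$, so $t\le\tau\Lambda+D$. If $v_{n+1}$ is not primitive, then $\tau=0$. If $\delta<0$, choose $k$ with $\Lambda-2^kT_k\ge1$ and apply (4.4) to the first $k$ axes. This gives

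$$\tau\le\tau(\Lambda-2^kT_k)\le2^k-1+2^k\sum_{k<i\le n}\Delta_i-\sum_{i\le n}\Delta_i\le(2^k-1)(1+D).$$

Since $2^k\le\Lambda$, we have $t\le\Lambda^2(1+D)$ in both cases. Substitute this in (4.3).

(b) Use the $s$ axes with $a_i=1$. The other coordinates can only increase during a stage, so $t'\le D$. Now (4.3) and (4.4) give the result. $\square$

Inequality (4.4) is the usual constraint on the transition counts of a Gray code [13, §7.2.1.1]. The next section shows that the threshold it produces is intrinsic to the problem.

## 5. Lower bounds

We hide a long descending walk among grid points at which a known convex function is constant. The walk is first built for $m$ steps which sum to zero.

Let $m\ge13$ and $r=\lfloor(m-5)/8\rfloor$. Write points of $\mathbb Z^{m-1}$, called *states*, as $u=(\alpha,\beta)$. Here $\beta$ has $4r+2$ entries and $\alpha$ has the remaining entries, of which there are at least $4r+2$. Define $m$ moves:

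- $A_j$ adds one to $\alpha_j$ and, if $j\le4r+2$, subtracts one from $\beta_j$;
- $B_j$ adds one to $\beta_j$;
- $C$ subtracts one from every entry of $\alpha$.

As vectors these moves sum to zero. We also denote them by $d_1,\dots,d_m$, with $d_m=C$.

Put $K=2^r-1$ and $y_0=0$. Let $y=(y_1,\dots,y_K)$ be a list of $r$-bit strings. For $0\le t\le K$ define

$$\omega_t=(1,\ \text{the $r$ binary digits of }t,\ y_t),\qquad u_t=(0,(\omega_t,\omega_t)).$$

For $t<K$, *round $t$* leads from $u_t$ to $u_{t+1}$ as follows. For $j=1,\dots,4r+2$ in turn, apply $B_j$ if $\beta_j=0$, then apply $A_j$, and then apply $B_j$ if entry $j$ of $(\omega_{t+1},\omega_{t+1})$ is one. After this, apply the remaining moves $A_j$ in order, and finally $C$.

The rounds form a walk $\mathcal W_y$ in $\{0,1\}^{m-1}$. Each $u_t$, including $u_K$, is counted as belonging to round $t$. Let $U$ be the set of all states of all the walks $\mathcal W_y$.

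**LEMMA 5.1.**

- (a) *The round $t(u)$ in which a state $u\in U$ is visited, and the number $z_j(u)$ of earlier moves $d_j$, depend only on $u$. Moreover $|z_j(u)-t(u)|\le2$.*
- (b) *Let $y$ be uniformly random. An algorithm which asks $Q$ questions of the form "is $u$ on $\mathcal W_y$?" names $u_K$ with probability at most $(Q+1)2^{-r}$.*

*Proof.* Put $j^*=2r+2$. Since $\omega_t$ begins with a one, the first move of round $t$ to alter the second half of $\beta$ is $A_{j^*}$. So the second half of $\beta$ equals $\omega_t$ while $\alpha_{j^*}=0$, and the first half equals $\omega_{t+1}$ while $\alpha_{j^*}=1$. Reading the appropriate half assigns to each $u\in U$ a *label* $(t',y')$, and $t(u)=t'-\alpha_{j^*}$.

The numbers of earlier moves $C$, $A_j$ and $B_j$ are $t(u)$, $t(u)+\alpha_j$ and $t(u)+\alpha_j+\beta_j-\beta_j^0$, where $\beta^0=(\omega_0,\omega_0)$. This proves (a).

For (b), fix the algorithm's random choices and count its output as question $Q+1$. We may assume that $Q+1\le K$ and that all questions concern states in $U$. A state labelled $(t',y')$ is off the walk unless $y'=y_{t'}$. In any case, the answer for that state depends only on strings with index at most $t'+1$.

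Run the algorithm with a modified oracle, which answers question $j$ truthfully if its label has $t'<j$, and answers "no" otherwise. By induction, question $j$ then depends only on $y_0,\dots,y_{j-1}$. So the probability that its label has $t'\ge j$ and $y'=y_{t'}$ is at most $2^{-r}$. If this happens for no $j\le Q+1$, the modified run is also the true run, and the output does not have the label $(K,y_K)$ of $u_K$. $\square$

In particular the position $s(u)=\sum_jz_j(u)$ of a state is determined by the state, and no walk visits a state twice.

**LEMMA 5.2.** *Let $G\subset\mathbb Z^n$ be a disjoint union of finite sets $G_u$, $u\in U$, with $0\in G_{u_0}$. Write $P_y$ for the union of the $G_u$ with $u$ on $\mathcal W_y$. Assume that*

- (a) *some $F\in\mathcal F_\kappa$ vanishes on $G$ and is nonnegative on $\mathbb Z^n$; and*
- (b) *there is a function $\nu:G\to(0,\infty)$ such that, for all $y$ and all $p\in P_y\setminus G_{u_K}$, some $v\in\mathcal V_+$ satisfies $p+v\in P_y$ and $\nu(p+v)>\nu(p)$.*

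*Then $Q(\mathcal V_+,\kappa')\ge2^{m/8-3}-1$ for every $\kappa'>\kappa$.*

*Proof.* Take a $C^\infty$ function $\psi\ge0$ supported in the ball of radius $1/3$ about the origin, with $\psi(0)=1$. Set

$$f_y(x)=F(x)-\epsilon\sum_{p\in P_y}\nu(p)\psi(x-p).$$

For small $\epsilon>0$, all these functions belong to $\mathcal F_{\kappa'}$. If $v\in\mathcal V_+$ then $2v\notin G$, since $F(0)=F(2v)=0$ would force $F(v)<0$. Hence $f_y(2v)\ge0>f_y(0)$, and $f_y$ is an instance of the halving problem.

A solution has negative value, so it lies in $P_y$. By (b) it lies in $G_{u_K}$, and so reveals $u_K$. The value and gradient of $f_y$ at any point can be obtained from at most one question about $\mathcal W_y$. Lemma 5.1 gives $(Q+1)2^{-r}\ge2/3$, and $r\ge(m-12)/8$ completes the proof. $\square$

For the family (1.2), the function $F$ can be a quadratic.

**THEOREM 5.3.** *If $1\le q\le n$, then $Q(\mathcal V_+(q),25q)\ge2^{n/8-3}-1$.*

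*Proof.* We may assume that $n\ge13$. Take $m=n$. Define a linear map $\pi$ by $\pi v_1=0$ and $\pi v_{j+1}=d_j$ for $j<n$. Then $\pi v_{n+1}=d_n$. Put

$$\Pi(x)=u_0+\pi x,\qquad\xi(x)=-x_1+\sum_{i=2}^qx_i.$$

We have $\xi(v_1)=-1$, $\xi(v_{n+1})=1$, and $\xi(v_i)\in\{0,1\}$ for the other $i$.

Let $G_u$ consist of the two integer points with $\Pi(x)=u$ and $\xi(x)\in\{0,1\}$, and set $\nu=2s(u)+2-\xi$ there. From the point with $\xi=1$, the step $v_1$ stays in $G_u$. From the point with $\xi=0$, the step corresponding to the next move of $\mathcal W_y$ leads to the set belonging to the next state. Both steps increase $\nu$, so condition (b) of Lemma 5.2 holds.

The quadratic

$$F(x)=\sum_j\Pi_j(x)\bigl(\Pi_j(x)-1\bigr)+\xi(x)\bigl(\xi(x)-1\bigr)/q$$

vanishes on $G$ and is nonnegative on $\mathbb Z^n$. Its homogeneous part is $E(x)=\|\pi x\|^2+\xi(x)^2/q$. Write $x'=(x_2,\dots,x_n)$. The form $\|\pi x\|^2$ is a sum of terms $x_i^2+(x_j-x_i)^2$ and $x_i^2$ in disjoint variables, so it lies between $\|x'\|^2/3$ and $3\|x'\|^2$. Hence

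$$E(x)\le4\|x\|^2,\qquad\|x\|^2\le2\xi(x)^2+2q\|x'\|^2\le6qE(x).$$

Thus $F\in\mathcal F_{24q}$, and Lemma 5.2 applies. $\square$

Theorems 4.1 and 5.3 locate the transition exactly between $q=n$ and $q=n+1$. The case $q=1$ is the first basis in (1.1).

For general weights we choose disjoint nonempty sets $I_1,\dots,I_m\subset\{1,\dots,n+1\}$ of a common weight $w$, with $m\ge13$. The steps indexed by $I_j$ will imitate $d_j$. Let $H$ be the set of remaining indices, and put $W=mw$. To keep the walk bounded, steps indexed by $H$ must be inserted at the average rate $\lambda_H/W$ per move, where $\lambda_H=(\lambda_i)_{i\in H}$.

The inserted steps will form *ruler words*. For distinct indices $i_1,\dots,i_k\le n$, these are defined recursively, starting from the empty word, by

$$Z(i_1,\dots,i_k)=Z(i_1,\dots,i_{k-1})\ i_k\ Z(i_1,\dots,i_{k-1}).$$

The letter $i_j$ occurs $2^{k-j}$ times. Put $\xi_j(x)=x_{i_j}-\sum_{l>j}x_{i_l}$. The step $v_{i_j}$ raises $\xi_j$ by one, lowers $\xi_1,\dots,\xi_{j-1}$ by one, and leaves the other $\xi_l$ unchanged. So the word counts in binary. Starting from the origin, it visits each point of

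$$\{x:\ \xi_j(x)\in\{0,1\}\text{ for }j\le k,\ \ x_i=0\text{ for }i\notin\{i_1,\dots,i_k\}\}\tag{5.1}$$

exactly once, and visits no other point.

Let $k_0=\lfloor\log_2\Lambda\rfloor$. The *admissible* words are the ruler words on at most $k_0$ letters of $H\setminus\{n+1\}$, together with the one-letter word $n+1$ if $n+1\in H$. Each has length less than $\Lambda$. Write $c(Z)\in\mathbb Z^H$ for the vector of letter counts of $Z$. The next lemma is where the margin enters.

**LEMMA 5.4.** *Suppose that $\delta\ge0$ if $n+1\notin H$, and that $\delta\ge2$ if $n+1\in H$. Then there are admissible words $Z_0,Z_1,\dots$ such that*

$$\|c(Z_0)+\dots+c(Z_{s-1})-s\lambda_H/W\|_1\le2\Lambda^2\qquad\text{for all }s.$$

*Proof.* Let $\chi=1$ if $n+1\in H$, and $\chi=0$ otherwise. Put $H'=H\setminus\{n+1\}$ and

$$\Lambda'=\Lambda-2\chi=\lambda(H')+W-\chi,\qquad\rho(S)=1-2^{-\min(|S|,k_0)}.$$

We claim that $\lambda(S)\le\rho(S)\Lambda'$ for all $S\subset H'$. If $1\le|S|=k\le k_0$, then

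$$\lambda(S)\le\Lambda-T_k\le(1-2^{-k})\Lambda-2\chi\le(1-2^{-k})\Lambda'.$$

For larger $S$, use $\lambda(S)\le\lambda(H')\le\Lambda'-2$ and $2^{-k_0}\Lambda'<2$.

The function $\rho$ is nondecreasing and submodular, with $\rho(\emptyset)=0$. By Edmonds' theorem [10], each vertex of the polytope

$$\Bigl\{x\in\mathbb R^{H'}:\ x\ge0,\ \sum_{i\in S}x_i\le\rho(S)\text{ for all }S\Bigr\}$$

is obtained by listing a subset of $H'$, assigning to its members the successive increments of $\rho$, and setting the other entries to zero. Here the nonzero entries of a vertex are $\frac12,\frac14,\dots,2^{-k}$ for some $k\le k_0$. So the vertex equals $2^{-k}c(Z)$ for an admissible ruler word $Z$, whose length is $|Z|=2^k-1$.

By the claim, $\lambda_{H'}/\Lambda'$ lies in this polytope. There are therefore coefficients $b_Z\ge0$ with

$$\lambda_{H'}=\sum_Zb_Zc(Z),\qquad\sum_Zb_Z(|Z|+1)=\Lambda'.$$

Summing the entries of the first equation and subtracting from the second gives $\sum_Zb_Z=W-\chi$. If $\chi=1$, include the word $n+1$ with coefficient one. In both cases $\lambda_H/W$ is a convex combination of count vectors of admissible words.

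By Carathéodory's theorem, $J\le|H|+1\le\Lambda$ words suffice, with coefficients $\gamma_1,\dots,\gamma_J$. After $s$ choices, let $N_j$ be the number of uses of word $j$, and choose next a word with $N_j\le s\gamma_j$. One exists because the differences $N_j-s\gamma_j$ sum to zero. No difference ever exceeds one, so their absolute values sum to at most $2J$. Since $\|c(Z)\|_1<\Lambda$, the result follows. $\square$

The resulting set $G$ need not lie on an ellipsoid, so $F$ is obtained by interpolation.

**LEMMA 5.5.** *Let $G\subset\mathbb Z^n$ be finite and nonempty, and let $M\ge1$. Assume that*

- (a) *$\|p\|\le M$ for all $p\in G$;*
- (b) *each $p\in G$ has a vector $g_p$ with $\|g_p\|\le M$ and $g_p^T(p'-p)\le-1$ for all $p'\in G\setminus\{p\}$; and*
- (c) *every integer point outside $G$ has distance at least $1/M$ from $\operatorname{conv}G$.*

*Then some $F\in\mathcal F_{9M^8}$ vanishes on $G$ and is nonnegative on $\mathbb Z^n$.*

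*Proof.* By [16], finitely many values $\phi_p$ and gradients $\gamma_p$ are attained by a convex function $\phi$ on $\mathbb R^n$ with $L$-Lipschitz gradient if and only if

$$\phi_{p'}-\phi_p-\gamma_p^T(p'-p)\ge\|\gamma_{p'}-\gamma_p\|^2/(2L)\qquad\text{for all }p,p'.$$

Take $\phi_p=-\|p\|^2/2$, $\gamma_p=M^2g_p$ and $L=4M^4$. For $p\ne p'$ the left side is at least $M^2/2$ and the right side is at most $M^2/2$, so $\phi$ exists.

The function $F_1=\phi+\|\cdot\|^2/2$ is 1-strongly convex. On $G$ it vanishes and has gradient of norm at most $2M^3$. By (2.2), $F_1\ge-2M^6$ everywhere. The squared distance to a closed convex set is convex and has a 2-Lipschitz gradient. Hence

$$F=F_1+2M^8\operatorname{dist}(\cdot,\operatorname{conv}G)^2$$

has the required properties. $\square$

**THEOREM 5.6.** *Let $\mathcal V_+$ be a minimal ordered positive basis. Then*

$$Q(\mathcal V_+,\Lambda^{81})\ge2^{m/8-3}-1$$

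*in each of the following cases:*

- (a) *$\delta\ge0$, and $m$ is the number of weights equal to one;*
- (b) *$\delta\ge2$, the vector $v_{n+1}$ is primitive, and $m=\lfloor(n+1)/(2\lceil\log_2\Lambda\rceil^2)\rfloor$.*

*Proof.* We may assume that $m\ge13$, and hence $\Lambda\ge13$. We choose the sets $I_j$, lift the walks to $\mathbb Z^n$, and then check the three conditions of Lemma 5.5 with $M=\Lambda^{10}$.

*The sets $I_j$.* In case (a), take the singletons of weight one. Then $n+1\notin H$.

In case (b), let $k=\lceil\log_2\Lambda\rceil$. Among the $k$-element sets of indices, the number sharing the most common weight is at least

$$\frac1\Lambda\binom{n+1}k\ge\Bigl(\frac{n+1}{2k}\Bigr)^k\ge(km)^k>k!\,(m-1)^k.$$

The sunflower lemma [11] states that any family of more than $k!(m-1)^k$ sets of size $k$ contains $m$ sets whose pairwise intersections all coincide. Removing that intersection leaves disjoint nonempty sets of equal weight.

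In both cases Lemma 5.4 applies, and $v_{n+1}$ is primitive if $n+1\in H$.

*The lifted walks.* Define a linear map by $\pi v_i=d_j$ for $i\in I_j$ and $\pi v_i=0$ for $i\in H$. This is consistent with (2.4), because $w\sum_jd_j=0$. The map takes integer points to integer points, and

$$\|\pi x\|_1\le m\|x\|_1\le\Lambda^2\|x\|.\tag{5.2}$$

Put $\Pi(x)=u_0+\pi x$. For each $j$, fix a sequence of period $w$ in which every $i\in I_j$ occurs $\lambda_i$ times per period. Lift $\mathcal W_y$ to a walk from the origin of $\mathbb Z^n$ as follows. Replace the successive occurrences of $d_j$ by the steps $v_i$ indexed by this sequence. At each state $u$, insert the steps of the word $Z_{s(u)}$.

Let $G_u$ be the set of points visited during that word, including its starting point. Then $\Pi=u$ on $G_u$. By Lemma 5.1(a), neither $G_u$ nor the position of any of its points along the lifted walk depends on $y$. Let $\nu$ be this position, counted from one. Condition (b) of Lemma 5.2 then holds.

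*Condition (a).* Let $c\in\mathbb Z^{n+1}$ count the steps taken to reach $p\in G_u$, and let $t=t(u)$. For $i\in I_j$ we have $|c_i-z_j(u)\lambda_i/w|\le\lambda_i$, and hence $|c_i-t\lambda_i/w|\le3\lambda_i$. By Lemma 5.4, $c_H$ is within $2\Lambda^2+\Lambda$ of $s(u)\lambda_H/W$ in the 1-norm. Also $|s(u)/W-t/w|\le2$. Therefore

$$\|c-(t/w)\lambda\|_1\le2\Lambda^2+6\Lambda\le3\Lambda^2.$$

By (2.4), $p=\sum_i(c_i-t\lambda_i/w)v_i$. Since $\|v_i\|\le\Lambda$, it follows that $\|p\|\le3\Lambda^3$. In particular $G$ has diameter at most $\Lambda^4$.

*Condition (b).* For $p\in G_u$ there is a vector $g'$ of norm at most $\Lambda^2$ with $g'^T(p'-p)\le-1$ for all other $p'\in G_u$. For a translate of (5.1), take the sum of the forms $\pm\xi_j$ with signs chosen so that each is maximal at $p$. For the word $n+1$, take $\pm v_{n+1}$. Now set

$$g_p=g'+\Lambda^7\pi^T(2u-\mathbf 1).$$

By (5.2), $\|g_p\|\le\Lambda^{10}$. The added term vanishes on differences of points of $G_u$. If $p'\in G_{u'}$ with $u'\ne u$, then

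$$g_p^T(p'-p)\le\Lambda^6-\Lambda^7\|u'-u\|_1\le-1.$$

*Condition (c).* First, an integer point outside $G_u$ has distance at least $1/\Lambda$ from $\operatorname{conv}G_u$. For a translate of (5.1), the point violates one of the constraints $0\le\xi_j\le1$ or $x_i=0$ by at least one, and their normals have length at most $\Lambda$. For the word $n+1$, an integer point off the line through $G_u$ is at distance at least $1/\|v_{n+1}\|$ from it. The integer points on that line differ by multiples of $v_{n+1}$, because $v_{n+1}$ is primitive.

Now let $x\in\mathbb Z^n\setminus G$ and $u=\Pi(x)$. Let $\bar x=\sum_p\theta_pp$ be the nearest point of $\operatorname{conv}G$, at distance $\sigma$ from $x$. Let $\theta$ be the total coefficient of the points $p$ with $\Pi(p)\ne u$. Since $u$ is an integer vector, $\|\cdot-u\|_1$ is affine on the unit cube. Hence

$$\theta\le\sum_p\theta_p\|\Pi(p)-u\|_1=\|\Pi(\bar x)-u\|_1\le\Lambda^2\sigma.$$

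If $\theta=1$, then $\sigma\ge\Lambda^{-2}$. Otherwise $u\in U$, and $\bar x$ is within $\theta\Lambda^4$ of $\operatorname{conv}G_u$. Then $1/\Lambda\le\sigma+\Lambda^6\sigma$, so $\sigma\ge\Lambda^{-8}$.

Lemma 5.5 now supplies $F$ with condition number at most $9\Lambda^{80}<\Lambda^{81}$, and Lemma 5.2 completes the proof. $\square$

The hypothesis $\delta\ge2$ in (b) cannot be weakened to $\delta\ge0$. For $n\ge4$ the weights $(2n-1,2,\dots,2,1)$ have $\delta=0$, and $v_{n+1}$ is primitive. However $v_1+v_{n+1}\in2\mathbb Z^n$, so within a stage of Algorithm M the step $v_1$ can follow neither $v_1$ nor $v_{n+1}$. In the notation of the proof of Theorem 4.3, $c_1\le1+c_2+\dots+c_n$. This gives $\tau\le1+D$, and the cost is polynomial. In contrast, $\mathcal V_+(n)$ also has $\delta=0$ and its cost is exponential.

The last result shows that an exponential dependence on $s$ in Theorem 4.3(b) is necessary. It is a direct consequence of the bound for the cube.

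**PROPOSITION 5.7.** *For the basis (2.5) and every $\kappa>1$, we have $Q(\mathcal V_+,\kappa)=\Omega(2^{s/2})$ as the number $s$ of indices with $a_i=1$ tends to infinity.*

*Proof.* Zhang [18, Theorem 2] proved that finding a local minimum of an unknown function $\gamma:\{0,1\}^s\to\mathbb N$ on the Boolean cube has randomized query complexity $\Theta(2^{s/2}s^{1/2})$. Embed the cube in the coordinates with $a_i=1$. With $\psi$ as in Lemma 5.2, set

$$f(x)=\|x\|^2-\sum_{i:\,a_i=1}x_i-\epsilon\sum_{p\in\{0,1\}^s}\frac{\psi(x-p)}{1+\gamma(p)}.$$

For small $\epsilon>0$, independent of $\gamma$, we have $f\in\mathcal F_\kappa$. The cube is exactly the set of integer points where $f<0$. So $f$ is an instance of the halving problem, and each solution is a local minimum of $\gamma$. An evaluation of $f$ and its gradient needs at most one value of $\gamma$. $\square$

These lower bounds apply to the first grid of any algorithm conforming to Framework A which uses one of the bases concerned, since step 2 cannot end until the halving problem has been solved. By taking $\epsilon$ small, the fraction of the initial error removed on that grid can be made as small as desired. The bounds concern one prescribed grid and exact function values. They do not exclude benefits from moving later grids, and they say nothing about typical behaviour.

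## 6. Summary

For smooth strongly convex functions, the structural class of the positive basis can change the cost of one grid from exponential to polynomial. Both customary bases (1.1) have exponential worst-case cost at bounded condition number. With the basis (4.2), ordinary polling needs $O(n^3\kappa^2)$ evaluations per halving of the mesh, with no sufficient decrease test.

For minimal bases with $\Lambda$ polynomial in $n$, the cost is polynomial in $n$ and $\kappa$ if $\delta<0$ or $v_{n+1}$ is not primitive. At a polynomial condition number, it is $\exp(\Omega(n/\log^2n))$ if $\delta\ge2$ and $v_{n+1}$ is primitive. It is $2^{\Omega(n)}$ if $\delta\ge0$ and a fixed fraction of the weights equal one.

The band $0\le\delta<2$ has not been classified when few weights equal one. Nor have the bases with more than $n+1$ and fewer than $2n$ members. The exponents in Theorems 4.3 and 5.6 have not been optimized.
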